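\documentclass[12pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsfonts}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pal}{\mathcal{P}}
\newcommand{\abs}[1]{\left\vert #1\right\vert}

\begin{document}

\title[Approximation by Palindromic Systems]
{On Approximation by Palindromic Input-Output Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Chen--Fliess system whose generating series is supported on palindromes is
{\em input reversible}: its output at time $t$ is unaffected by reversing the
input on $[0,t]$. Palindromic series are an exponentially thin part of all the
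series with this symmetry, and the systems they generate are not closed under
multiplication. This paper has two goals. The first is to show that they are
nevertheless universal approximators. On any compact set of continuous scalar
inputs $u$ on $[0,T]$, every continuous, causal, input reversible map is a limit,
uniformly in time and in the input, of palindromic systems driven by the pair
$(u,1+u)$. No added channel is needed for continuous vector inputs whose values
lie in a multiplicative Sidon set. The second goal is to treat positive inputs
with no added channel. On compact sets of positive analytic inputs, the
approximation property is shown to hold for the output at a fixed terminal time.
Explicit counterexamples show that the two results fail for piecewise constant
inputs with three and two switchings, respectively.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

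The approximation of nonlinear systems by iterated integrals goes back to
\citet{Fliess_76} and \citet{Sussmann_76}. They showed that a continuous causal
map on a compact set of inputs is a uniform limit of bilinear systems, and one can
take these systems to be finite Chen--Fliess series \citep{Fliess_81}.
\citet{Boyd-Chua_85} obtained a version for Volterra series on an infinite horizon
under a fading memory assumption. The same principle is the basis of signature
methods in machine learning \citep{Levin-etal_13}, where it has recently been
extended to nongeometric rough paths \citep{Ceylan-etal_26} and to the
approximation of derivatives \citep{Schmocker-Teichmann_26}. All of these results
rest on a theorem of Stone--Weierstrass type. It applies because the approximating
functions form an algebra.

When the system has a symmetry, it is natural to look for approximants that share
it. For example, the combinations of iterated integrals that are invariant under
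rotations or permutations of the channels are described by
\citet{Diehl-Reizenstein_19}. Symmetry with respect to the direction of time was
studied by \citet{Gray-Verriest_25}. They call a system {\em input reversible} if
reversing the input on $[0,t]$ does not change the output at time $t$. They show
that this is the case when the generating series is {\em coefficient reversible},
and they single out the subclass of {\em palindromic} series. Their analysis is
then devoted to the realizations and zero dynamics of two families of linear
palindromic systems. Related decision problems are raised by \citet{Clemente_25}.

The question addressed here is whether every input reversible system can be
approximated by palindromic ones. There are two reasons to doubt it. First, an
alphabet with $q$ letters has only $q^{\lceil n/2\rceil}$ palindromes of length
$n$, whereas the coefficient reversible polynomials that are homogeneous of degree
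$n$ form a space of dimension greater than $q^n/2$. Second, the product of two
palindromic systems need not be palindromic, so the Stone--Weierstrass theorem does
not apply to their span. The closest earlier result appears to be combinatorial.
\citet{Holub-Saari_09} proved that a binary word is determined up to reversal by
its palindromic scattered subwords. That is a separation property, however, and
without an algebra separation does not imply density.

This paper has two goals. The first is to identify the uniform closure of the
palindromic systems on a compact set of continuous inputs whose values lie in a
{\em Sidon set}, that is, a set on which the componentwise product of two vectors
determines the pair. The closure is shown to consist of exactly the continuous,
causal, input reversible maps (Theorem~\ref{th:main}). The Sidon condition can
always be met by a fixed affine preprocessing of the input. For a scalar input $u$,
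it suffices to add the biased copy $1+u$ (Corollary~\ref{co:bias}). The main
difficulty is that a palindromic integral samples the input from both ends of
$[0,t]$ and does not record which end a sample came from. The proof uses the
equicontinuity of the inputs to eliminate the terms that mix the two ends. Some
assumption of this kind is necessary, since the conclusion is false for two-valued
inputs with three switchings (Theorem~\ref{th:three}).

The second goal is to see what can be done for positive inputs without any
preprocessing. Here only the output at a fixed terminal time is considered, and the
method is a law of large numbers (Theorem~\ref{th:positive}). On a compact set of
positive analytic inputs, palindromic systems approximate every continuous
functional that is invariant under reversal. On a compact set of positive,
nondecreasing, continuously differentiable inputs, they approximate every
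continuous functional (Corollary~\ref{co:analytic}). The approximation property is
lost for positive scalar inputs with two switchings (Theorem~\ref{th:two}).

The remaining sections are arranged as follows. Section~\ref{sec:prelim} fixes the
notation and recalls a duality principle. Section~\ref{sec:integrals} constructs a
family of nonlinear functionals used in both approximation theorems. Sidon valued
inputs are treated in Section~\ref{sec:Sidon} and positive inputs in
Section~\ref{sec:positive}. The last section gives the conclusions, and a lemma on
measures is proved in the appendix.

\section{Preliminaries}
\label{sec:prelim}

Let $X=\{x_0,x_1,\ldots,x_m\}$ be an alphabet and $X^\ast$ the set of words over
$X$. The reversal of a word $\eta$ is written $\tilde\eta$, and $\eta$ is a
{\em palindrome} if $\tilde\eta=\eta$. The empty word counts as a palindrome. The
coefficient of $\eta$ in a real formal power series $c$ is written $(c,\eta)$. A
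{\em polynomial} is a series with finitely many nonzero coefficients.

Following \citet{Gray-Verriest_25}, a series $c$ is {\em coefficient reversible} if
$(c,\eta)=(c,\tilde\eta)$ for all $\eta$, and it is {\em palindromic} if
$(c,\eta)=0$ whenever $\eta\neq\tilde\eta$. It is {\em exchangeable} if $(c,\eta)$
does not depend on the order of the letters in $\eta$ \citep{Fliess_81}. These
three classes are denoted by $CR(X)$, $P(X)$ and $E(X)$.

\subsection{Chen--Fliess series}

Fix $T>0$. For an integrable input $u:[0,T]\to\re^m$, put $u_0=1$ and define for
each word $\eta=x_{i_n}\cdots x_{i_1}$
\[
E_\eta[u](t)=\int_{0<t_1<\cdots<t_n<t}u_{i_1}(t_1)\cdots u_{i_n}(t_n)\,
dt_1\cdots dt_n.
\]
The empty word gives the constant $1$. The Chen--Fliess series of a polynomial $c$
is the finite sum $F_c=\sum_\eta(c,\eta)E_\eta$. Only polynomials are used in this
paper, so no convergence issues arise, and every $F_c$ has a finite dimensional
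bilinear realization \citep{Fliess_81}. The value $F_c[u](t)$ is jointly continuous
in $t$ and in $u$ with respect to the $L_1$ norm.

The reversal of $u$ on $[0,t]$ is $\tilde u_t(s)=u(t-s)$. A change of variables
gives $E_\eta[\tilde u_t](t)=E_{\tilde\eta}[u](t)$. Therefore,
\begin{equation}\label{eq:reversal}
F_c[\tilde u_t](t)=F_c[u](t)
\end{equation}
when $c$ is coefficient reversible \citep[Theorem~3.1]{Gray-Verriest_25}.

\subsection{Input reversible maps}

Throughout, $\U$ is a nonempty subset of $C([0,T],\re^m)$ that is compact in the
supremum norm. By the Arzel\`a--Ascoli theorem, $\U$ is equicontinuous. Its set of
values
\[
V=\{u(t):u\in\U,\ 0\leq t\leq T\}
\]
is compact. It is not assumed that $\U$ is closed under reversal.

\begin{definition}
An {\em input-output map} on $\U$ is a real-valued function $(t,u)\mapsto F[u](t)$
on $[0,T]\times\U$. It is {\em continuous} if it is jointly continuous. It is
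{\em causal} if $F[u](t)=F[v](t)$ whenever $u,v\in\U$ agree on $[0,t)$. It is
{\em input reversible} if $F[u](t)=F[v](t)$ whenever $u,v\in\U$ and $v=\tilde u_t$
on $[0,t]$.
\end{definition}

In particular, the initial output $F[u](0)$ of a causal map does not depend on $u$.

\subsection{Null measures}

Density will be established by duality, as in the treatment of neural networks by
\citet{Cybenko_89}. Let $\Omega$ be either $[0,T]\times\U$ or $\{T\}\times\U$.

\begin{definition}
A finite signed Borel measure $\mu$ on $\Omega$ is {\em null} if
$\int E_\eta\,d\mu=0$ for every palindrome $\eta$. The vector space of bounded Borel
functions $G$ on $\Omega$ such that $\int G\,d\mu=0$ for every null measure $\mu$ is
denoted by $\Pal(\Omega)$.
\end{definition}

\begin{lemma}\label{le:duality}
The space $\Pal(\Omega)$ is closed under pointwise limits of uniformly bounded
sequences. A continuous function is in $\Pal(\Omega)$ if and only if it is a uniform
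limit on $\Omega$ of operators $F_p$ with $p$ a palindromic polynomial.
\end{lemma}

\begin{proof}
The first claim follows from dominated convergence. Since $\Omega$ is a compact
metric space, the second follows from the Hahn--Banach and Riesz representation
theorems.
\end{proof}

\section{Nonlinear palindromic integrals}
\label{sec:integrals}

A palindromic integral depends on the input through products of two samples. It is
shown in this section that arbitrary continuous functions of these products can be
inserted under the integral sign without leaving $\Pal(\Omega)$.

Write $a\odot b=(a_1b_1,\ldots,a_mb_m)$ for $a,b\in\re^m$. Given $d\geq1$ and
$\alpha,\beta\in(0,\infty)^d$, define
\[
\sigma_j=\alpha_1+\cdots+\alpha_j,\qquad
\tau_j=\beta_1+\cdots+\beta_j,\qquad
y_j=u(\sigma_j)\odot u(t-\tau_j),
\]
and put $\tau_0=0$. Let $D_d(t)$ be the set of all $(\alpha,\beta)$ with
$\sigma_d+\tau_d<t$. The integrals of interest are
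\begin{equation}\label{eq:J}
J[u](t)=\int_{D_d(t)}\Phi(y_1,\ldots,y_d)\,\chi(t-\sigma_d-\tau_d)
\prod_{j=1}^d\psi_j(\alpha_j\beta_j)\,d\alpha\,d\beta.
\end{equation}

\begin{example}\label{ex:palindrome}
Let $\xi=x_0^{n_1}x_{i_1}\cdots x_0^{n_d}x_{i_d}$ with $0\leq i_j\leq m$, and consider
the palindrome $\eta=\xi x_0^n\tilde\xi$. Integrating out the variables attached to
the displayed powers of $x_0$ shows that $E_\eta$ has the form \eqref{eq:J} with
\[
\Phi=\prod_{j=1}^d(y_j)_{i_j},\qquad
\psi_j(s)=\frac{s^{n_j}}{(n_j!)^2},\qquad
\chi(s)=\frac{s^n}{n!},
\]
where $(y_j)_0=1$.
\end{example}

\begin{lemma}\label{le:nonlinear}
If $\Phi$ is continuous on $(V\odot V)^d$, and $\psi_1,\ldots,\psi_d,\chi$ are
continuous on $[0,\infty)$, then $J\in\Pal(\Omega)$.
\end{lemma}

\begin{proof}
By the Weierstrass theorem, it suffices to take $\Phi=\prod_j\Phi_j(y_j)$ with each
$\Phi_j$ a monomial. Call the list $(\Phi_1,\ldots,\Phi_d)$ {\em admissible} if
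$J\in\Pal(\Omega)$ for all continuous $\psi_j$ and $\chi$. The exponents in
Example~\ref{ex:palindrome} can be chosen independently. Hence, again by the
Weierstrass theorem, every list of monomials of degree at most one is admissible.
It remains to show that a list stays admissible when two neighbors
$\Phi_{j-1},\Phi_j$ are replaced by their product, since every list of monomials is
obtained by repeating this operation.

For $0<\epsilon<1$, take $\psi_j(s)=\epsilon^2s^{\epsilon-1}$. Then for every
$\delta>0$
\begin{equation}\label{eq:mass}
\int_0^\delta\!\int_0^\delta\psi_j(\alpha_j\beta_j)\,d\alpha_j\,d\beta_j
=\delta^{2\epsilon}.
\end{equation}
This $\psi_j$ is the increasing limit of the continuous functions
$\min(\psi_j,k)$. By \eqref{eq:mass} and Lemma~\ref{le:duality}, the corresponding
$J$ is in $\Pal(\Omega)$. Integrating over the other variables first gives
\[
J[u](t)=\int_0^T\!\int_0^T\psi_j(\alpha_j\beta_j)\,G_{t,u}(\alpha_j,\beta_j)\,
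d\alpha_j\,d\beta_j,
\]
where $G_{t,u}$ is bounded uniformly in $t$ and $u$. Since $u$ is continuous,
dominated convergence shows that $G_{t,u}$ has a limit at $(0,0)$. This limit is the
integral \eqref{eq:J} for the shortened list, with the remaining functions $\psi_i$
and $\chi$. The right-hand side of \eqref{eq:mass} tends to $1$ as $\epsilon\to0$ for
every $\delta\in(0,T]$, so the weight concentrates at $(0,0)$. Thus $J$ converges
boundedly and pointwise to the integral for the shortened list, and
Lemma~\ref{le:duality} completes the proof.
\end{proof}

\section{Approximation on Sidon valued inputs}
\label{sec:Sidon}

Three problems are addressed in this section, where $\Omega=[0,T]\times\U$. First,
the closure of the palindromic systems is determined under the condition below.
Next, the result is transferred to arbitrary compact sets of continuous inputs.
Finally, it is shown to fail for switching inputs.

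\begin{definition}
A set $V\subset\re^m$ is a (multiplicative) {\em Sidon set} if, for
$a,b,a',b'\in V$, the equality $a\odot b=a'\odot b'$ implies that $(a',b')$ is
$(a,b)$ or $(b,a)$.
\end{definition}

\begin{example}\label{ex:line}
The line $\{(a,1+a):a\in\re\}$ is a Sidon set, because $ab$ and $(1+a)(1+b)$
determine the sum and the product of $a$ and $b$. The same is true of the line
$\{(a,1-a):a\in\re\}$, which contains the values of two complementary duty cycles.
\end{example}

\subsection{The closure of the palindromic systems}

The main result of the paper is the following.

\begin{theorem}\label{th:main}
Let $\U\subset C([0,T],\re^m)$ be compact, and assume that its set of values $V$ is
a Sidon set. An input-output map on $\U$ is a uniform limit on $[0,T]\times\U$ of
operators $F_p$ with $p$ a palindromic polynomial if and only if it is continuous,
causal and input reversible.
\end{theorem}

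Two lemmas are needed. The first is the key step. It extracts from \eqref{eq:J} the
terms in which all the samples are taken from the same end of $[0,t]$.

\begin{lemma}\label{le:one-sided}
Assume that $V$ is a Sidon set. Let $f_1,\ldots,f_d\in C(V)$, where the support of
$f_d$ is disjoint from the support of $f_j$ for every $j<d$. Let $w$ be a continuous
function on $\{(\alpha,s)\in[0,\infty)^{d+1}:\sigma_d+s\leq T\}$ that vanishes when
$\alpha_1=0$. Define
\[
G_w[u](t)=\int_{\sigma_d<t}w(\alpha,t-\sigma_d)\prod_{j=1}^df_j(u(\sigma_j))\,d\alpha.
\]
Then the function $(t,u)\mapsto G_w[u](t)+G_w[\tilde u_t](t)$ is in $\Pal(\Omega)$.
\end{lemma}

\begin{proof}
By the Sidon property, the formula $\Phi_j(a\odot b)=f_j(a)+f_j(b)$ defines a
function on $V\odot V$. It is continuous because $\odot:V\times V\to V\odot V$ is a
continuous surjection of compact metric spaces, and hence a quotient map. By
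equicontinuity, every sufficiently small $\delta>0$ has the property that
\begin{equation}\label{eq:separation}
f_d(u(s))\,f_j(u(s'))=0\quad\text{for } u\in\U,\ j<d,\ \abs{s-s'}\leq\delta.
\end{equation}
The reversed inputs $\tilde u_t$ satisfy \eqref{eq:separation} as well.

Fix integers $n_1,\ldots,n_d\geq0$ and $0\leq k\leq n_1$. Put $N_0=0$ and
$N_r=\sum_{j\leq r}(n_j+1)$. Choose a smooth function $g$ that vanishes near $0$,
satisfies $0\leq g(s)\leq s^k$, and equals $s^k$ for $s\geq\delta$. By
Lemma~\ref{le:nonlinear}, the integral \eqref{eq:J} with
\[
\Phi=\prod_{j=1}^d\Phi_j(y_j),\qquad \psi_j(s)=\frac{s^{n_j}}{n_j!},\qquad
\chi=g^{(N_d)}
\]
is in $\Pal(\Omega)$. Expanding $\Phi$ gives $J=\sum_RJ_R$, where $R$ runs over the
subsets of $\{1,\ldots,d\}$ and
\begin{align*}
J_R[u](t)=\int_{D_d(t)}&\prod_{j\notin R}f_j(u(\sigma_j))
\prod_{j\in R}f_j(u(t-\tau_j))\\
&\times g^{(N_d)}(t-\sigma_d-\tau_d)
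\prod_{j=1}^d\alpha_j^{n_j}\frac{\beta_j^{n_j}}{n_j!}\,d\alpha\,d\beta.
\end{align*}
Exchanging $\alpha$ and $\beta$ shows that $J_{R^c}[u](t)=J_R[\tilde u_t](t)$, where
$R^c$ is the complement of $R$. So it is enough to compute $J_R$ when $d\notin R$.

Let $r<d$ be the largest element of $R\cup\{0\}$. The variables
$\beta_{r+1},\ldots,\beta_d$ do not occur in any argument of $u$. Since $g$ vanishes
near $0$, Taylor's formula gives
\[
\int_0^s\frac{\beta_j^{n_j}}{n_j!}\,g^{(N_j)}(s-\beta_j)\,d\beta_j=g^{(N_{j-1})}(s).
\]
Integrating out $\beta_d,\ldots,\beta_{r+1}$ in this order therefore leaves the
factor
\[
g^{(N_r)}(t-\tau_r-\sigma_d).
\]
Suppose $r\geq1$. Then $N_r>n_1\geq k$, so this factor is zero unless the times
$\sigma_d$ and $t-\tau_r$ are within $\delta$ of each other. But in that case
$f_d(u(\sigma_d))f_r(u(t-\tau_r))=0$ by \eqref{eq:separation}. Hence $J_R=0$, both at
$u$ and at $\tilde u_t$. If $r=0$, then $R$ is empty and $J_R=G_w$ with
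$w=\alpha_1^{n_1}\cdots\alpha_d^{n_d}g(s)$. It follows that
$J[u](t)=G_w[u](t)+G_w[\tilde u_t](t)$ for this $w$.

Letting $\delta\to0$ yields the conclusion of the lemma for every monomial
$w=\alpha_1^{n_1}\cdots\alpha_d^{n_d}s^k$ with $k\leq n_1$. These monomials span the
algebra generated by $1,\alpha_1,\ldots,\alpha_d$ and $\alpha_1s$. This algebra
separates any two points unless both have $\alpha_1=0$. By the Stone--Weierstrass
theorem, its uniform closure contains every continuous $w$ that vanishes when
$\alpha_1=0$.
\end{proof}

Lemma~\ref{le:one-sided} only gives information when the last sample differs from
all the earlier ones. For continuous paths this turns out to be enough. Let
$\mathcal C=C([0,1],\re^m)$.

\begin{lemma}\label{le:measure}
Let $\lambda$ be a finite signed Borel measure on $(0,T]\times\mathcal C$. Suppose
that
\[
\int H(t,v(\theta_1),\ldots,v(\theta_d))\,d\lambda(t,v)=0
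\]
for all $d\geq1$, all $0<\theta_1<\cdots<\theta_d<1$, and all bounded Borel functions
$H(t,a_1,\ldots,a_d)$ that vanish whenever $a_d\in\{a_1,\ldots,a_{d-1}\}$. Then
$\lambda=0$.
\end{lemma}

The proof is a stopping time argument and is given in Appendix~\ref{app:measure}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Each palindromic $F_p$ is continuous, causal and, by \eqref{eq:reversal}, input
reversible. These properties pass to uniform limits.

Conversely, let $F$ have the three properties. After subtracting a constant, it can
be assumed that $F[u](0)=0$. Let $\mu$ be a null measure. By Lemma~\ref{le:duality},
it suffices to show that $\int F\,d\mu=0$. Define continuous maps
$\pi_1,\pi_2:\Omega\to[0,T]\times\mathcal C$ by
\[
\pi_1(t,u)=\bigl(t,\ \theta\mapsto u(t\theta)\bigr),\qquad
\pi_2(t,u)=\bigl(t,\ \theta\mapsto u(t-t\theta)\bigr).
\]
Restrict $\mu$ to $\{t>0\}$, and let $\lambda$ be the sum of the images of this
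restriction under $\pi_1$ and $\pi_2$. The claim is that $\lambda=0$.

Fix $0<\theta_1<\cdots<\theta_d<1$, functions $f_j$ as in Lemma~\ref{le:one-sided},
and $h\in C[0,T]$ vanishing near $0$. Let $\rho_n$ be continuous probability
densities on $\re^d$ whose supports lie in the open simplex
$\{0<s_1<\cdots<s_d<1\}$ and shrink to $(\theta_1,\ldots,\theta_d)$. Apply
Lemma~\ref{le:one-sided} with
\[
w(\alpha,s)=h(t)\,t^{-d}\rho_n(\sigma_1/t,\ldots,\sigma_d/t),\qquad t=\sigma_d+s.
\]
As $n\to\infty$, $G_w[u](t)$ converges boundedly to $h(t)\prod_jf_j(u(t\theta_j))$.
Therefore,
\begin{equation}\label{eq:products}
\int h(t)\prod_{j=1}^df_j(v(\theta_j))\,d\lambda(t,v)=0.
\end{equation}
Let $\nu$ be the image of $\lambda$ under
$(t,v)\mapsto(t,v(\theta_1),\ldots,v(\theta_d))$, a measure on $(0,T]\times V^d$. If
$O$ and $O'$ are disjoint relatively open subsets of $V$, then \eqref{eq:products}
holds for all $f_1,\ldots,f_{d-1}$ with compact support in $O$ and all $f_d$ with
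compact support in $O'$. Hence the restriction of $\nu$ to
$(0,T]\times O^{d-1}\times O'$ is zero. Countably many sets of this form cover the
set where $a_d\notin\{a_1,\ldots,a_{d-1}\}$. So Lemma~\ref{le:measure} applies, and
$\lambda=0$.

Finally, since $F$ is causal and input reversible and vanishes at $t=0$, there is a
function $\hat F$ on $\pi_1(\Omega)\cup\pi_2(\Omega)$ with
$\hat F\circ\pi_1=\hat F\circ\pi_2=F$. It is continuous because its domain is a
quotient of two disjoint copies of the compact space $\Omega$. Thus
$2\int F\,d\mu=\int\hat F\,d\lambda=0$.
\end{proof}

\begin{example}
The Sidon condition cannot simply be omitted. Let $m=2$, and let $\U$ consist of the
four constant inputs $(\pm1,\pm1)$. In a palindrome $\eta$, at most one letter occurs
an odd number of times, so $\sum_{u\in\U}u_1u_2E_\eta[u](T)=0$. For the exchangeable
polynomial $c=x_1x_2+x_2x_1$, however, $\sum_{u\in\U}u_1u_2F_c[u](T)=4T^2$. Every
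palindromic approximation of $F_c$ on $\U$ therefore has an error of at least $T^2$.
\end{example}

\subsection{Arbitrary continuous inputs}

Let $\Lambda:\re^m\to\re^{m(m+3)/2}$ be the affine map whose components are $a_i$ and
$1+a_i$ for $1\leq i\leq m$, together with $a_i+a_j$ for $1\leq i<j\leq m$. When
$m=1$, this is $\Lambda(a)=(a,1+a)$.

\begin{corollary}\label{co:bias}
Let $\U\subset C([0,T],\re^m)$ be any compact set, and let $F$ be a continuous,
causal, input reversible map on $\U$. For every $\epsilon>0$ there is a palindromic
polynomial $p$ in $1+m(m+3)/2$ letters such that
\[
\abs{F[u](t)-F_p[\Lambda\circ u](t)}<\epsilon,\qquad u\in\U,\ 0\leq t\leq T.
\]
\end{corollary}

\begin{proof}
The vector $\Lambda(a)\odot\Lambda(b)$ determines $a+b$ and $ab^\top+ba^\top$. It
therefore determines
\[
(a-b)(a-b)^\top=(a+b)(a+b)^\top-2(ab^\top+ba^\top),
\]
and hence $a-b$ up to sign. So the range of $\Lambda$ is a Sidon set. The map
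$u\mapsto\Lambda\circ u$ is a homeomorphism of $\U$ onto its image and commutes with
restriction and reversal. Since $\Lambda$ is injective, $F$ is carried to a
continuous, causal, input reversible map on this image, and Theorem~\ref{th:main}
applies.
\end{proof}

The preprocessing can be absorbed into the generating series. This leads to a fourth
class of symmetric series.

\begin{definition}
A series $c$ is {\em mirror exchangeable} if, for every word $\eta$ and every
position $j$, the coefficient $(c,\eta)$ is unchanged when the $j$-th letter from the
left in $\eta$ is exchanged with the $j$-th letter from the right.
\end{definition}

This class contains $P(X)$ and $E(X)$ and is contained in $CR(X)$. It is still
exponentially thin. For example, when $m=1$ its homogeneous part of degree $2n$ has
dimension $3^n$, while that of $CR(X)$ has dimension greater than $4^n/2$.

\begin{corollary}\label{co:mirror}
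Let $\U\subset C([0,T],\re^m)$ be any compact set. The uniform limits on
$[0,T]\times\U$ of operators $F_p$ with $p$ a mirror exchangeable polynomial over $X$
are exactly the continuous, causal, input reversible maps.
\end{corollary}

\begin{proof}
Each component of $\Lambda\circ u$ is a linear combination of $u_0,\ldots,u_m$. So if
$\eta$ is a palindrome of length $n$, then
$E_\eta[\Lambda\circ u]=F_{q_1\cdots q_n}[u]$, where the $q_j$ are linear combinations
of letters of $X$ and $q_j=q_{n+1-j}$. The coefficient of $x_{i_1}\cdots x_{i_n}$ in
$q_1\cdots q_n$ is $\prod_j(q_j,x_{i_j})$, so this polynomial is mirror exchangeable.
The claim now follows from Corollary~\ref{co:bias} and \eqref{eq:reversal}.
\end{proof}

\subsection{Failure for switching inputs}

The classical approximation theorems also apply to sets of discontinuous inputs that
are compact in $L_1$. The next result shows that Theorem~\ref{th:main} and its
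corollaries do not.

\begin{theorem}\label{th:three}
Let $a\neq b$ be points of $\re^m$, and let $\mathcal S$ be the set of piecewise
constant inputs with values in $\{a,b\}$ and at most three switchings. There are a
coefficient reversible polynomial $c$ of degree six and an $\epsilon>0$ such that
\[
\sup_{u\in\mathcal S,\ 0\leq t\leq T}\abs{F_c[u](t)-F_p[u](t)}\geq\epsilon
\]
for every mirror exchangeable polynomial $p$, and in particular for every palindromic
one.
\end{theorem}

\begin{proof}
For a polynomial $p$ and a sequence $v=(v_1,\ldots,v_n)$ in $\re^m$, put
\[
p(v)=\sum_{i_1,\ldots,i_n=0}^m(p,x_{i_n}\cdots x_{i_1})\,(v_1)_{i_1}\cdots(v_n)_{i_n},
\]
where $(v_l)_0=1$. If $p$ is mirror exchangeable, then $p(v)$ is unchanged when $v_l$
and $v_{n+1-l}$ are exchanged.

For $s\in[0,\infty)^4$ with $\abs s=s_1+\cdots+s_4\leq T$, let $u^s\in\mathcal S$ take
the values $a,b,a,b$ on consecutive intervals of lengths $s_1,\ldots,s_4$ and remain
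at $b$ afterwards. For a multi-index $k\in\nat_0^4$, let $v^k$ be the sequence made of
runs of $a,b,a,b$ of lengths $k_1,\ldots,k_4$. Splitting each iterated integral
according to the number of variables in each interval gives
\begin{equation}\label{eq:runs}
F_p[u^s](\abs s)=\sum_kp(v^k)\frac{s^k}{k!}.
\end{equation}

Define $z_j=k_1+\cdots+k_j-\abs k/2$ for $j=1,2,3$, and
\[
W(k)=(z_2^2-z_1^2)(z_3^2-z_1^2)(z_3^2-z_2^2).
\]
The first claim is that for every mirror exchangeable $p$ and every $n$,
\begin{equation}\label{eq:cancel}
\sum_{\abs k=n}W(k)\,p(v^k)=0.
\end{equation}
Place the $l$-th term of $v^k$ at the point $l-(n+1)/2$, so that the runs are
separated by $z_1\leq z_2\leq z_3$. If $W(k)\neq0$, these three numbers have distinct
absolute values. The largest, say $r$, is attained by $z_1$ or $z_3$, so the other two
numbers are neighbors $z_i,z_{i+1}$. Replacing them by $-z_{i+1},-z_i$ defines an
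involution $k\mapsto k'$ of the set $\{k:\abs k=n,\ W(k)\neq0\}$, and $W(k')=-W(k)$.
The sequence $v^{k'}$ is obtained from $v^k$ by reversing the terms placed in
$(-r,r)$. Hence $p(v^{k'})=p(v^k)$, which proves \eqref{eq:cancel}.

The next step is to realize the weights $W(k)$ by a measure. Since $W$ is a polynomial
in $k$, it can be written as a finite sum $W(k)=\sum_jW_j\,(k+j)!/k!$ over
multi-indices $j\in\nat_0^4$. Choose a smooth function $h\geq0$, not identically zero,
with compact support in $(0,T)$, and set
\[
\rho(s)=\sum_j(-1)^{\abs j}W_j\,h^{(\abs j)}(\abs s)\,s^j.
\]
Dirichlet's formula
\[
\int_{[0,\infty)^4}f(\abs s)\,s^l\,ds
=l!\int_0^\infty f(t)\frac{t^{\abs l+3}}{(\abs l+3)!}\,dt,
\]
followed by $\abs j$ integrations by parts in the $j$-th term, gives
\[
\int\rho(s)\frac{s^k}{k!}\,ds=\gamma_{\abs k}W(k),\qquad
\gamma_n=\int_0^Th(t)\frac{t^{n+3}}{(n+3)!}\,dt>0.
\]
Put $L(F)=\int\rho(s)F[u^s](\abs s)\,ds$. By \eqref{eq:runs} and \eqref{eq:cancel},
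$L(F_p)=0$ for every mirror exchangeable polynomial $p$.

Finally, the vectors $(1,a)$ and $(1,b)$ are linearly independent. So there are linear
combinations $A,B$ of letters with $A(a)=B(b)=1$ and $A(b)=B(a)=0$. Take
\[
c=A^3BAB+BABA^3.
\]
The sequence $(b,a,b,a,a,a)$ is not of the form $v^k$. Thus $c(v^k)$ is $1$ for
$k=(3,1,1,1)$ and is $0$ otherwise. For this $k$ one has $(z_1,z_2,z_3)=(0,1,2)$ and
$W(k)=12$. Therefore $L(F_c-F_p)=12\gamma_6$, and the theorem holds with
$\epsilon=12\gamma_6/\int\abs{\rho(s)}\,ds$.
\end{proof}

\begin{example}
Take $a=(0,1)$ and $b=(1,2)$. The segment joining them is a Sidon set by
Example~\ref{ex:line}. Every input in $\mathcal S$ is an $L_1$ limit of continuous
inputs with values in this segment, so the lower bound of Theorem~\ref{th:three} also
holds on the set of all such continuous inputs. Compactness therefore cannot be
weakened to boundedness in Theorem~\ref{th:main}.
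\end{example}

\section{Approximation on positive inputs}
\label{sec:positive}

A nondegenerate interval of $\re$ is never a Sidon set, so Theorem~\ref{th:main} does
not apply directly to a nonconstant scalar input. In this section the inputs have
positive components and are not preprocessed. Only the terminal output is considered,
so that $\Omega=\{T\}\times\U$.

\subsection{Approximation of terminal outputs}

For an input with positive components, define componentwise
\[
\phi_u^\pm(s)=\log u(s)\pm\log u(T-s).
\]
A long palindrome samples the input near pairs of times $s$ and $T-s$, and so to first
order it detects only $\phi_u^+$. The idea of the next proof is that the fluctuations
of the sampling times also reveal the derivative $\dot\phi_u^-$ up to sign.

\begin{theorem}\label{th:positive}
Let $\U\subset C([0,T],\re^m)$ be a compact set of continuously differentiable inputs
with positive components. Let $G:\U\to\re$ be continuous. Assume that $G(u)=G(v)$
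whenever
\begin{equation}\label{eq:fold}
\phi_u^+=\phi_v^+\quad\text{and}\quad
\dot\phi_u^-(s)\in\{\dot\phi_v^-(s),-\dot\phi_v^-(s)\}\ \text{ for each }s\in[0,T].
\end{equation}
Then $G$ is a uniform limit on $\U$ of functionals $F_p[\,\cdot\,](T)$ with $p$ a
palindromic polynomial.
\end{theorem}

\begin{proof}
Rescaling time multiplies each $E_\eta$ by a nonzero constant, so assume $T=1$. Let
$(\alpha,\beta)$ be uniformly distributed on $D_d(1)$, and put
\[
Z_j=\log y_j=\log u(\sigma_j)+\log u(1-\tau_j).
\]
Since $V$ is a compact subset of $(0,\infty)^m$, Lemma~\ref{le:nonlinear} with
$\psi_j=\chi=1$ shows that the expectation of any continuous function of
$(Z_1,\ldots,Z_d)$, viewed as a function of $u$, is in $\Pal(\Omega)$.

By the standard representation of uniform spacings \citep{Pyke_65}, one may take
\[
\alpha_j=\frac{\omega_j}{S_d},\qquad \beta_j=\frac{\omega'_j}{S_d},\qquad
S_d=\omega_0+\sum_{j=1}^d(\omega_j+\omega_j'),
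\]
where the $\omega_j$ and $\omega'_j$ are independent exponential random variables with
mean one. By the strong law of large numbers, almost surely $S_d/(2d)\to1$, and
$\sigma_j-j/(2d)$ and $\tau_j-j/(2d)$ tend to zero uniformly in $j\leq d$.

Fix $u\in\U$ and $0<\theta<1/2$, and let $k=\lceil2d\theta\rceil$. Then
$Z_k\to\phi_u^+(\theta)$ almost surely. Let $f$ and $g$ be the derivatives of
$\log u(s)$ and $\log u(1-s)$, respectively. They are uniformly continuous, so
\[
S_d\,(Z_j-Z_{j-1})=f\Bigl(\frac j{2d}\Bigr)\omega_j+g\Bigl(\frac j{2d}\Bigr)\omega'_j
+o(1)\,(\omega_j+\omega'_j)
\]
uniformly in $2\leq j\leq d$. The means of $\omega_j^2$, $(\omega'_j)^2$ and
$\omega_j\omega'_j$ are $2$, $2$ and $1$. Approximate $f$ and $g$ uniformly by step
functions and apply the strong law on each step. This shows that almost surely
\[
2d\sum_{j=2}^k(Z_j-Z_{j-1})(Z_j-Z_{j-1})^\top\longrightarrow Q_u(\theta),
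\]
where, since $\dot\phi_u^\pm=f\pm g$,
\begin{align*}
Q_u(\theta)&=\int_0^\theta\bigl(2ff^\top+2gg^\top+fg^\top+gf^\top\bigr)\,ds\\
&=\frac12\int_0^\theta\bigl(3\,\dot\phi_u^+(\dot\phi_u^+)^\top
+\dot\phi_u^-(\dot\phi_u^-)^\top\bigr)\,ds.
\end{align*}

Let $\pi(u)\in\re^\nat$ list the entries of $\phi_u^+(\theta)$ and $Q_u(\theta)$ for all
rational $\theta\in(0,1/2)$. The map $\pi$ is Borel, as is seen by replacing the
derivatives with difference quotients. By the two limits above, dominated convergence
and Lemma~\ref{le:duality}, every bounded continuous function of finitely many
coordinates of $\pi(u)$ is in $\Pal(\Omega)$. Hence the image under $\pi$ of any null
measure $\mu$ is zero.

If $\pi(u)=\pi(v)$, then \eqref{eq:fold} holds on $[0,1/2]$, and by symmetry on
$[0,1]$. In that case $G(u)=G(v)$. So for each real $r$, the sets $\pi(\{G\leq r\})$
and $\pi(\{G>r\})$ are disjoint. They are images of Borel sets under a Borel map
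between Polish spaces. By Lusin's separation theorem, two disjoint sets of this kind
are separated by a Borel set \citep[Theorem~14.7]{Kechris_95}. Thus $\{G\leq r\}$ is
the preimage under $\pi$ of a Borel set, and $\mu(\{G\leq r\})=0$ for all $r$. It
follows that $\int G\,d\mu=0$, and Lemma~\ref{le:duality} completes the proof.
\end{proof}

\begin{corollary}\label{co:analytic}
Let $\U$ be as in Theorem~\ref{th:positive}, and consider the uniform closure of the
functionals $F_p[\,\cdot\,](T)$ with $p$ a palindromic polynomial.
\begin{enumerate}
\item If the inputs in $\U$ are real analytic on $(0,T)$, then the closure consists of
exactly those continuous $G$ for which $G(u)=G(\tilde u_T)$ whenever $u$ and
$\tilde u_T$ are both in $\U$.
\item If every component of every input in $\U$ is nondecreasing, then the closure
contains every continuous functional on $\U$.
\end{enumerate}
\end{corollary}

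\begin{proof}
Suppose that \eqref{eq:fold} holds. In the first case, the product of the analytic
functions $\Vert\dot\phi_u^--\dot\phi_v^-\Vert^2$ and
$\Vert\dot\phi_u^-+\dot\phi_v^-\Vert^2$ is zero, so one of them vanishes identically.
Since $\phi_u^-$ and $\phi_v^-$ are zero at $T/2$, it follows that
$\phi_v^-=\pm\phi_u^-$ with a constant sign. Hence $v=u$ or $v=\tilde u_T$, and
Theorem~\ref{th:positive} applies. The necessity of the condition on $G$ follows from
\eqref{eq:reversal}. In the second case, $\dot\phi_u^-$ and $\dot\phi_v^-$ have
nonnegative components. So they are equal, and $v=u$.
\end{proof}

\subsection{Failure for switching inputs}

The proof of Theorem~\ref{th:three} averages over the terminal time. For a single
channel there is an obstruction even when the terminal time is fixed and the input is
nearly constant.

\begin{theorem}\label{th:two}
Let $m=1$, let $I\subset(0,\infty)$ be a nondegenerate compact interval, and let
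$\mathcal S$ be the set of piecewise constant inputs with values in $I$ and at most two
switchings. For the coefficient reversible polynomial
$c=x_0x_1x_0x_1^2+x_1^2x_0x_1x_0$, there is an $\epsilon>0$ such that
\[
\sup_{u\in\mathcal S}\abs{F_c[u](T)-F_p[u](T)}\geq\epsilon
\]
for every palindromic polynomial $p$.
\end{theorem}

\begin{proof}
Again assume $T=1$. Define coefficients $R_{jl}$ by
\[
R(y,z)=\sinh y\,\sinh z\,(\cosh y-\cosh z)^2
=\sum_{\abs j+\abs l\leq4}R_{jl}\,e^{jy+lz}.
\]
The function $R$ is symmetric, odd in each variable, and zero when $y=z$. Choose
$\kappa,\delta>0$ with $\kappa e^{\pm4\delta}\in I$. For $\sigma,\tau\in[0,1]$ and
$\abs j+\abs l\leq 4$, the input
\[
u^{jl}_{\sigma\tau}(s)=\kappa\exp\bigl(\delta j\operatorname{sgn}(s-\sigma)
+\delta l\operatorname{sgn}(s-\tau)\bigr)
\]
is in $\mathcal S$, with the convention $\operatorname{sgn}(0)=1$. Put
\[
L(F)=\sum_{j,l}R_{jl}\int_0^1\!\int_0^1F[u^{jl}_{\sigma\tau}](1)\,d\sigma\,d\tau.
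\]

Let $\eta=x_{i_n}\cdots x_{i_1}$ with each $i_q\in\{0,1\}$, and define
$h_r=\sum_{q>r}i_q-\sum_{q\leq r}i_q$ for $0\leq r\leq n$. Suppose that exactly $r$ of
the integration variables $t_1<\cdots<t_n$ lie below $\sigma$, and exactly $r'$ lie
below $\tau$. Then the integrand of $E_\eta[u^{jl}_{\sigma\tau}](1)$ equals
$\kappa^{h_0}\exp(\delta jh_r+\delta lh_{r'})$. The set of such points
$(t_1,\ldots,t_n,\sigma,\tau)$ has volume $1/(n+2)!$ if $r\neq r'$, and twice this
volume if $r=r'$. The terms with $r=r'$ contribute nothing because $R(y,y)=0$.
Therefore,
\[
L(E_\eta)=\frac{\kappa^{h_0}}{(n+2)!}\sum_{r,r'=0}^nR(\delta h_r,\delta h_{r'}).
\]

If $\eta$ is a palindrome, then $h_{n-r}=-h_r$, and the sum vanishes because $R$ is odd
in its first variable. For the two words in $c$, the sequences $(h_r)$ are
$(3,1,-1,-1,-3,-3)$ and $(3,3,1,1,-1,-3)$. After opposite entries are cancelled, each
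double sum equals $2R(3\delta,\delta)$. So for every palindromic polynomial $p$,
\[
L(F_c-F_p)=\frac{4\kappa^3}{7!}R(3\delta,\delta)>0.
\]
Dividing this number by $\sum_{j,l}\abs{R_{jl}}$ gives $\epsilon$.
\end{proof}

\begin{example}
Each input in $\mathcal S$ is the $L_1$ limit of its Bernstein polynomials, which also
take values in $I$. So the same lower bound holds on the set of all polynomial inputs
with values in $I$. Yet by Corollary~\ref{co:analytic}, the functional
$F_c[\,\cdot\,](T)$ is a uniform limit of palindromic ones on every subset of this set
that is compact in the supremum norm.
\end{example}

\section{Conclusions}

On a compact set of continuous inputs with values in a Sidon set, the uniform closure
of the palindromic Chen--Fliess systems was shown to be the set of all continuous,
causal, input reversible maps. An affine preprocessing extends this to every compact
set of continuous inputs, and one biased copy suffices for a scalar input. Without
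preprocessing, the analogous result was proved for terminal outputs on compact sets of
positive analytic inputs. Both results fail for switching inputs. The proofs give no
rate of approximation. It also remains open whether the biased copy can be omitted for
an arbitrary compact set of positive continuous scalar inputs.

\appendix

\section{A uniqueness property of measures on paths}
\label{app:measure}

\begin{proof}[Proof of Lemma~\ref{le:measure}]
For $v\in\mathcal C$, let $\ell(v)$ be the smallest $\theta\in[0,1]$ such that $v$ is
constant on $[\theta,1]$. Let $\mathcal F_\theta$ be the $\sigma$-algebra generated by
$t$ and the values $v(s)$ with $s\leq\theta$. The first claim is that
\begin{equation}\label{eq:stop}
\int_{\{\ell>\theta\}}H\,d\lambda=0
\end{equation}
for every $\theta\in[0,1]$ and every bounded $\mathcal F_\theta$-measurable function
$H$.

Suppose $0<\theta<1$. By the monotone class theorem and the continuity of the paths, it
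suffices to take $H$ to be a function of $t,v(\theta_1),\ldots,v(\theta_d)$ with
$0<\theta_1<\cdots<\theta_d=\theta$. Put $S(v)=\{v(\theta_1),\ldots,v(\theta_d)\}$.
Given a grid $\theta<s_1<\cdots<s_n<1$, define the disjoint sets
\[
B_i=\{(t,v):v(s_1),\ldots,v(s_{i-1})\in S(v),\ v(s_i)\notin S(v)\}.
\]
On $B_i$, the value $v(s_i)$ differs from the values of $v$ at
$\theta_1,\ldots,\theta_d,s_1,\ldots,s_{i-1}$. The hypothesis of the lemma therefore
gives $\int_{B_i}H\,d\lambda=0$, and so the integral of $H$ over $\bigcup_iB_i$ is zero.
Now use nested grids whose union is dense in $[\theta,1]$. The sets $\bigcup_iB_i$
increase to the set on which $v([\theta,1])$ is not contained in $S(v)$. Since
$v([\theta,1])$ is connected, and $S(v)$ is finite and contains $v(\theta)$, this is
the set $\{\ell>\theta\}$. Hence \eqref{eq:stop} holds for $0<\theta<1$. The case
$\theta=0$ follows by letting $\theta\downarrow0$, and the case $\theta=1$ is trivial.

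Next, let $G$ be bounded and continuous on $(0,T]\times\mathcal C$, and define the
stopped path $v^\theta(s)=v(\min(s,\theta))$. The function $G(t,v^{k/n})$ is
$\mathcal F_{k/n}$-measurable. Apply \eqref{eq:stop} to it with $\theta=k/n$ and with
$\theta=(k+1)/n$, subtract, and sum over $k$. This gives
\[
\sum_{k=0}^{n-1}\int_{\{k/n<\ell\leq(k+1)/n\}}G(t,v^{k/n})\,d\lambda=0.
\]
On the $k$-th set, the distance from $v^{k/n}$ to $v$ is at most the modulus of
continuity of $v$ at $1/n$. Letting $n\to\infty$, dominated convergence yields
$\int_{\{\ell>0\}}G\,d\lambda=0$. Thus $\lambda$ is concentrated on the constant paths.
Such a path is determined by $v(1/2)$, so the hypothesis with $d=1$ gives $\lambda=0$.
\end{proof}

\end{document}
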